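# The Size of POMDP Value Functions under Stagewise Reward Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact dynamic programming for POMDPs alternates a cross-sum over observations with a maximization over actions. Either step can make the value function grow exponentially. We show that only the growth due to the cross-sum survives a small perturbation. Fix a POMDP with $d+1$ states, observation set $Z$ and discount factor $\beta<1$. Add arbitrarily small independent noise of bounded density to the reward of each action at each stage. Suppose beliefs forget the prior at rate $\tau$, where $\tau=1$ is no restriction, and let $\gamma=\max\{1,|Z|\tau\}$. With high probability, the exact horizon-$T$ value function has at most $\gamma^{dT}e^{o(T)}$ vectors. Almost surely, the infinite-horizon value function can be approximated within $\varepsilon$ by $\varepsilon^{-d\log\gamma/\log(|Z|^2/\beta)-o(1)}$ vectors, and it has a finite exact representation if $|Z|\tau<1$. The number of actions enters neither exponent. For $|Z|\ge2$ the threshold is sharp, and both exponents are attained for a sequence of rates tending to 1. Independence across stages cannot be dropped in general.

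## 1 INTRODUCTION

In a partially observable Markov decision process (POMDP), an agent chooses actions on the basis of indirect evidence about a hidden state. The optimal finite-horizon value function is the upper envelope of a set of vectors (Smallwood & Sondik 1973). Exact methods such as incremental pruning (Cassandra, Littman, & Zhang 1997) build this set one stage at a time, and its size determines how far they can go.

Each stage takes a cross-sum over observations and a union over actions. Feng and Zilberstein (2004) accelerated the cross-sum by pruning separately in small regions of belief space. They closed by pointing out that the update has other exponential components. We ask which of these components are robust, and how large the pruned sets are once exact coincidences in the rewards are removed.

The standard bound is doubly exponential in the horizon (Hauskrecht 2000), although growth in experiments often appears singly exponential (Pineau, Gordon, & Thrun 2006). For rational data, counting the possible entries of a vector gives a singly exponential bound whose base depends on the numerical precision. For approximation within $\varepsilon$, convexity alone gives $O(\varepsilon^{-d/2})$ vectors when there are $d+1$ states (Dudley 1974; Bronshtein & Ivanov 1975). Sondik (1978) obtained finite infinite-horizon representations by assuming that the policy is finitely transient. Covering numbers and filter stability have been used to explain approximate planning (Hsu, Lee, & Rong 2007; Golowich, Moitra, & Rohatgi 2022), but those results do not count the exact vectors.

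We give a smoothed analysis, in the sense of Spielman and Teng (2004). The discounted model is arbitrary and fixed. One small independent number, with bounded density, is added to the reward of each action at each stage. Let $\tau\le1$ be the rate at which beliefs forget the prior along every history, and let $\gamma=\max\{1,|Z|\tau\}$. Every model admits $\tau=1$. We prove the following.

- With high probability, the exact horizon-$T$ value function has at most $\gamma^{dT}e^{o(T)}$ vectors. Maximization over actions contributes nothing to the exponential rate.
- If $|Z|\tau<1$, the infinite-horizon value function almost surely has finitely many vectors.
- Almost surely, accuracy $\varepsilon$ requires at most $\varepsilon^{-d\log\gamma/\log(|Z|^2/\beta)-o(1)}$ vectors. This is always polynomially smaller than the bound from convexity.

For $|Z|\ge2$ the threshold $|Z|\tau=1$ is sharp. Both exponents are attained by stationary models for a sequence of rates tending to 1, and by a model with stage-dependent sensors for $\tau=1$.

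Smoothed bounds in multiobjective optimization (Brunsch & Röglin 2015) use independent noise for every decision variable. Here that would mean every history, whereas we have only $|A|T$ random numbers. Moreover, the optimal policy depends on the noise and may steer toward near ties. Belief regions allow us to exclude long runs of near ties for all policies at once.

Section 2 defines the model. Section 3 prunes actions within regions. Sections 4 and 5 bound the exact and approximate representations. Section 6 gives the lower bounds, and Section 7 concludes.

## 2 PARTIALLY OBSERVABLE MARKOV DECISION PROCESSES

A POMDP has finite sets $S$, $A$ and $Z$ of states, actions and observations, with $d=|S|-1\ge1$ and $|A|\ge2$. Its discount factor is $0<\beta<1$. At stage $j=0,1,\ldots$:

- $M_j^{a,z}(s,s')$ is the probability that action $a$ moves the state from $s$ to $s'$ and produces observation $z$;
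- $R_j^a(s)+\xi_j^a$ is the reward, where $|R_j^a(s)|\le1$;
- the variables $\xi_j^a\in[-1,1]$ are independent over all $j$ and $a$, with densities at most $\phi$.

For example, the noise may be uniform on $[-\sigma,\sigma]$ for any fixed $0<\sigma\le1$. It is drawn before planning and is known to the agent. We assume that the nonzero entries of the matrices are at least some $p>0$, which is automatic for a stationary model. The model of Feng and Zilberstein is the case $M_j^{a,z}(s,s')=P^a(s'|s)O^a(z|s')$.

Beliefs are row vectors in the simplex $\mathcal B$. For an action-observation history $w$, let $M_w$ be the product of its matrices and put $P(w|b)=bM_w\mathbf 1$. The history is *possible* from $b$ if $P(w|b)>0$. Its posterior is then $b_w=bM_w/P(w|b)$.

The model *forgets at rate* $\tau\in(0,1]$ if there is a constant $K$ such that

$$\|b_w-b'_w\|_1\le K\tau^{|w|}\tag{1}$$

for all full-support beliefs $b,b'$ and all possible $w$. This always holds with $\tau=1$. In the model of Feng and Zilberstein with positive transition matrices, it holds for some $\tau<1$ (Birkhoff 1957). Constants in $O(\cdot)$ may depend on $|S|,|A|,|Z|,\beta,p,\phi,K$ and $\tau$.

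For a horizon $T\le\infty$ and any $x\in\mathbb R^S$, let $V_j^T(x)$ be the supremum of $x\cdot v$ over the value vectors $v$ of policies for stages $j,\ldots,T-1$. Then

$$V_j^T(x)=\max_a Q_j^T(x,a),\qquad Q_j^T(x,a)=x\cdot(R_j^a+\xi_j^a\mathbf 1)+\beta\sum_zV_{j+1}^T(xM_j^{a,z}),\tag{2}$$

with $V_T^T=0$ for finite $T$. On sets of vectors, the sum in (2) is the cross-sum and the maximum is the union.

Write $V^T=V_0^T$, and let $\mathcal V^T$ be a smallest set of vectors representing $V^T$ on $\mathcal B$. Let $\mathcal V_\varepsilon$ be a smallest set whose upper envelope is within $\varepsilon$ of $V^\infty$ everywhere on $\mathcal B$.

Entries of value vectors are bounded in absolute value by $\Lambda=2/(1-\beta)$. Hence $Q_j^T(\cdot,a)$ is $\Lambda$-Lipschitz in the $\ell_1$ norm, and for beliefs $b,b'$ and $j<t\le T$,

$$|Q_j^T(b,a)-Q_j^t(b',a)|\le\Lambda\big(\|b-b'\|_1+\beta^{t-j}\big).\tag{3}$$

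## 3 REGION-BASED PRUNING OF ACTIONS

We show that within a suitable region, almost every decision along a history has only one action worth keeping.

### 3.1 REGIONS WITH SIMILAR POSTERIORS

An unlikely observation can drive nearby beliefs apart. We therefore define regions by ratios of probabilities.

**Lemma 1** *For any starting stage, $\ell\ge1$ and $0<\delta<1/2$, the simplex can be divided into $O\big(((\ell+\log(1/\delta))/\delta)^d\big)$ regions with the following property. Beliefs $b,b'$ in one region have the same support, and $\|b_w-b'_w\|_1\le\delta$ for every possible $w$ of length at most $\ell$.*

**Proof.** Put $n=|S|$, $\eta=\delta/(8n)$ and $G=\log(8n/(\delta p^\ell))$. List the support of $b$ in decreasing order of probability. Label $b$ by this list and by the logarithms of the ratios of consecutive probabilities. Each logarithm is marked *large* if it exceeds $G$, and is otherwise rounded down to a multiple of $\eta$. A region consists of all beliefs with one label, which gives the stated count.

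The posterior $b_w$ is a mixture of the normalized rows of $M_w$. Its weights are proportional to $b(s)L(s)$, where the row sum $L(s)$ is zero or lies in $[p^\ell,1]$. Consider the block of the list that starts at the first state with $L(s)>0$ and runs up to the next large ratio, or to the end of the list.

Earlier states have weight zero. Later states have total weight at most $ne^{-G}p^{-\ell}=\delta/8$, so deleting them and renormalizing moves the weights by at most $\delta/4$ in $\ell_1$. Within the block, the normalized weights for $b$ and $b'$ agree up to a factor $e^{n\eta}$, so their distance is at most $2n\eta=\delta/4$. The total is at most $3\delta/4$. ∎

### 3.2 NEAR TIES ALONG A HISTORY

Let $\Delta_j^T(b)$ be the gap between the two largest values among $Q_j^T(b,a)$, $a\in A$. It is $2\Lambda$-Lipschitz in $b$. For a fixed belief, $Q_j^T(b,a)-\xi_j^a$ depends only on noise at later stages. A union bound over pairs of actions therefore gives

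$$\Pr\big[\Delta_j^T(b)\le\delta\ \big|\ \xi_i^a,\ i\ne j,\ a\in A\big]\le|A|^2\phi\delta.\tag{4}$$

This is a winner-gap estimate of the kind used by Beier and Vöcking (2006). We apply it in windows of stages. The idea of controlling exponential growth through the number of coinciding boundaries comes from piecewise affine dynamics (Buzzi 2001).

For $t\ge1$, put $m=\lceil\sqrt t\rceil$ and $\delta_t=(2|A||Z|)^{-m}$. Let $\mathcal G_t$ be the following event: for every $b$, every possible history of length less than $t$ has at most $dm$ prefixes $w$ with $\Delta_{|w|}^t(b_w)\le\delta_t$. This event depends only on noise before stage $t$.

**Lemma 2** *The event $\mathcal G_t$ fails with probability $O(t^{O(1)}2^{-\sqrt t})$.*

**Proof.** Divide the stages into at most $m$ windows of length at most $m$. For each window, apply Lemma 1 with length $m$ and precision $\delta_t$, and fix a representative of every region.

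If $\mathcal G_t$ fails, some history has $d+1$ gaps at most $\delta_t$ in one window. Replace its belief at the start of that window by the representative. Those gaps remain at most $(1+2\Lambda)\delta_t$.

Fix the window, the representative, the history within the window and the $d+1$ stages. The beliefs in question are now deterministic. The gaps at the later chosen stages do not depend on the noise at the earliest one. Applying (4) successively, earliest stage first, bounds the joint probability by $O(\delta_t^{d+1})$.

There are $O(m^{O(1)}\delta_t^{-d}(|A||Z|)^m)$ choices. The union bound is $O(m^{O(1)}2^{-m})$. ∎

### 3.3 THE LIVE TREE

It suffices to consider full-support beliefs, all of which have the same possible histories. We define the *regions of scale $t$* as follows.

- If $\tau=1$, take the full-support regions of Lemma 1 with length $t$ and precision $\delta_t/(4\Lambda)$. There are $e^{O(\sqrt t)}$ of them. Fix a reference belief $b^\circ$ in each.
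- If $\tau<1$, use the whole open simplex as one region, with $b^\circ$ uniform.

Fix such a region $X$ and a horizon $T\ge t$. An action is *live* at a possible history $w$ if it maximizes $Q_{|w|}^T(b_w,\cdot)$ for some $b\in X$. The *live tree* consists of the possible histories that use only live actions. One of its nodes is *contested* if it has at least two live actions.

**Lemma 3** *Up to depth $t$, the live tree is contained in a tree $\mathcal C_t$ determined by the noise before stage $t$. On $\mathcal G_t$, every path in $\mathcal C_t$ has at most $k=O(\sqrt t)$ nodes with more than one action. Consequently, on $\mathcal G_t$, for $j\le t$ and $b\in\mathcal B$,*

$$\big|\{w\in\mathcal C_t:|w|=j\}\big|\le|A|^k|Z|^j,\qquad\sum_{w\in\mathcal C_t,\,|w|=j}P(w|b)\le|A|^k.\tag{5}$$

**Proof.** Call a depth $j<t$ exceptional if $\beta^{t-j}>\delta_t/(4\Lambda)$, or if $\tau<1$ and $K\tau^j>\delta_t/(4\Lambda)$. There are $O(\sqrt t)$ exceptional depths. At these depths keep all actions. Elsewhere keep the actions within $\delta_t$ of the maximum of $Q_j^t(b_w^\circ,\cdot)$. This defines $\mathcal C_t$.

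By (3), every live action is kept. Keeping two actions at a nonexceptional depth implies $\Delta_j^t(b_w^\circ)\le\delta_t$, which gives the bound on $k$.

Finally, choose a kept action uniformly at random at each node. Each history of $\mathcal C_t$ agrees with the resulting policy with probability at least $|A|^{-k}$. A single policy has at most $|Z|^j$ histories of length $j$, and their probabilities sum to one. Taking expectations gives (5). ∎

Forgetting makes contested nodes rarer still. Let $n_t$ be their number at depth $t$, and let $y_t$ be the sum of $P(w|b^\circ)$ over them.

**Lemma 4** *If $\tau<1$ and $1\le t<T\le\infty$, then*

$$\mathbb E[n_t\mathbf 1_{\mathcal G_t}]\le(|Z|\tau)^te^{O(\sqrt t)},\qquad\mathbb E[y_t\mathbf 1_{\mathcal G_t}]\le\tau^te^{O(\sqrt t)}.$$

**Proof.** By (1), each live action at a node $w$ of depth $t$ is within $2\Lambda K\tau^t$ of optimal at $b_w^\circ$. Thus a contested node lies in $\mathcal C_t$ and satisfies $\Delta_t^T(b_w^\circ)\le2\Lambda K\tau^t$.

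Condition on all noise except that of stage $t$. This fixes $\mathcal G_t$ and $\mathcal C_t$. By (4), each depth-$t$ node of $\mathcal C_t$ has such a gap with probability $O(\tau^t)$. Sum using (5). ∎

## 4 SIZE OF THE EXACT VALUE FUNCTION

Put $F_w(b)=\beta^{|w|}V_{|w|}^T(bM_w)$. Expand (2) to depth $t$ using only live actions. The result is the *live formula* $F$, a tree of sums and maxima. Its leaves are linear rewards and the convex functions $F_w$ with $|w|=t$. We view it as a function on the affine hull of $\mathcal B$, identified with $\mathbb R^d$. By induction from the leaves, $F\le V^T$ everywhere and $F=V^T$ on $X$.

Write each maximum using binary maxima, which we call *gates*. The *depth* of a gate or leaf is the number of gates strictly above it. The *height* of a formula is the largest number of gates on a path. A *bottom* gate has no gate below it. On $\mathcal G_t$, the live formula has height $O(\sqrt t)$.

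### 4.1 PRUNING A SHALLOW FORMULA

We subdivide regions recursively, removing a gate once one of its inputs dominates throughout the current region. The weighting of gates by depth follows Cole (1987).

We use the cutting lemma (Chazelle & Friedman 1990; Matoušek 1991). Given finitely many weighted hyperplanes and $r\ge1$, it covers $\mathbb R^d$ by $O(r^d)$ closed, possibly unbounded simplices. The interior of each simplex meets hyperplanes carrying at most a $1/r$ fraction of the weight.

**Lemma 5** *Let $F$ have affine leaves, $N\le e^{O(t)}$ gates and height $k=O(\sqrt t)$. For large $t$, the space $\mathbb R^d$ is covered by $(N+1)^de^{O(t^{3/4})}$ sets on each of which $F$ is affine.*

**Proof.** Let $r=\exp(t^{1/4})$. Give a gate of depth $h$ weight $r^h$, and let $U\le Nr^k$ be the total weight. Every nonbottom gate has a gate immediately below it with $r$ times its weight, and these are distinct for distinct gates. Nonbottom gates therefore weigh at most $U/r$.

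The inputs of a bottom gate are affine. If their difference is constant, replace the gate by the larger input. Otherwise they agree on a hyperplane. Apply the cutting lemma to these hyperplanes. In each simplex, replace every bottom gate whose hyperplane misses the interior by its larger input. The remaining weight is at most $2U/r$. Repeat within each simplex.

Let $J$ be the least integer with $(r/2)^J>(N+1)r^k$. Then $J=O(t^{3/4})$, and no gate remains after $J$ rounds. The number of sets is at most

$$O(r^d)^J\le e^{O(J)}\big((N+1)r^{k+1}\big)^d=(N+1)^de^{O(t^{3/4})}.\qquad∎$$

### 4.2 THE GROWTH RATE

**Theorem 1** *Let a POMDP with the stagewise noise of Section 2 forget at rate $\tau\le1$, and put $\gamma=\max\{1,|Z|\tau\}$.*

*(a) With probability $1-O(T^{-2})$,*

$$|\mathcal V^T|\le\gamma^{dT}e^{O(T^{3/4})}.$$

*(b) If $|Z|\tau<1$, then for every $\rho>0$ there is a constant $C_\rho$ such that $\Pr[|\mathcal V^T|\le C_\rho]\ge1-\rho$ for every $T\le\infty$. In particular, $\mathcal V^\infty$ is almost surely finite.*

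**Proof.** (a) Take $t=T$, so that all leaves are linear. We first show that, with the stated probability, $\mathcal G_T$ holds and every live formula has at most $\gamma^Te^{O(\sqrt T)}$ gates.

For $\tau=1$ this follows from Lemma 2 and (5). For $\tau<1$, Lemma 2 shows that $\mathcal G_j$ holds for all $\sqrt T\le j\le T$ with probability $1-O(T^{-2})$. There are only $e^{O(\sqrt T)}$ histories of length below $\sqrt T$. Lemma 4 and Markov's inequality, with factor $T^2$, bound the number of deeper contested nodes by $\gamma^Te^{O(\sqrt T)}$. Each contested node gives fewer than $|A|$ gates.

Now apply Lemma 5 in each of the $e^{O(\sqrt T)}$ regions. We obtain $\gamma^{dT}e^{O(T^{3/4})}$ affine functions, one of which agrees with $V^T$ at each full-support belief. Every vector of $\mathcal V^T$ agrees with $V^T$ on an open subset of $\mathcal B$. Finitely many hyperplanes cannot cover an open set, so the vector equals one of these functions.

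(b) The probability of a contested node at depth $t_0$ or greater is at most

$$\sum_{t\ge t_0}\Big(\Pr[\mathcal G_t\text{ fails}]+(|Z|\tau)^te^{O(\sqrt t)}\Big).$$

This is the tail of a convergent series independent of $T$. Choose $t_0$ to make it at most $\rho$. When there is no such node, at most $|A|^{(|A||Z|)^{t_0}}$ policies use only live actions. One of them is optimal at each full-support belief. By continuity, their vectors represent $V^T$ on all of $\mathcal B$. ∎

The same bounds hold for the pruned cross-sum of a single action $a$. Up to an additive constant, $Q_0^T(\cdot,a)$ is the value function of the model in which all first-stage actions are copies of $a$. The theorem therefore also bounds the per-action sets that incremental pruning and its region-based variants construct.

## 5 SIZE OF APPROXIMATE VALUE FUNCTIONS

For $T=\infty$, the live formula has convex leaves that are nearly linear. Resolving its $N$ gates takes about $N^d$ pieces. Approximating leaves of total nonlinearity $\mu$ takes about $(\mu/\varepsilon)^{d/2}$ pieces. We show that one subdivision can do both, at a cost close to the larger of these numbers.

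### 5.1 A COMMON SUBDIVISION

For an ellipsoid $E$ with center $c$, let $\lambda E$ denote its dilation about $c$. For a convex function $g$, define

$$\omega(g,E)=(\text{mean of }g\text{ over }2E)-g(c).$$

This quantity is nonnegative and additive in $g$. It is at most $\theta$ if $\ell\le g\le\ell+\theta$ on $2E$ for some affine $\ell$. Conversely, if $\ell$ is a supporting tangent of $g$ at $c$, then

$$0\le g-\ell\le C_0\,\omega(g,E)\quad\text{on }\tfrac32E,\qquad C_0=4^d.\tag{6}$$

Indeed, $(g-\ell)(x)$ is at most its mean over the translate of $\frac12E$ centered at $x$, and that translate lies in $2E$.

A pair $(\ell,\theta)$, with $\ell$ affine and $\theta>0$, is *critical* for an ellipsoid $E'$ if $\min_{E'}|\ell|\le\theta$ and $\max_{2E'}|\ell|>3\theta$.

**Lemma 6** *Let $W$ be convex, $r\ge2$ and $L\ge1$. Take finitely many weighted pairs $(\ell_i,\theta_i)$ with $|\ell_i|\le e^L\theta_i$ on $2E$. Then $E$ is covered by $O((rL\log r)^d)$ ellipsoids $E'$ such that $2E'\subseteq\frac32E$,*

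$$\omega(W,E')\le O(r^{-2}\log r)\,\omega(W,E),$$

*and the pairs critical for $E'$ carry at most a $1/r$ fraction of the weight.*

The proof uses the logarithmic Laplace transform as in Klartag (2006) and Bubeck and Eldan (2015). The resulting ellipsoids play the role that Macbeath regions play in Arya, da Fonseca, and Mount (2017).

**Proof.** After an affine change of coordinates, $E$ is the unit ball. Put $D=\frac54E$.

*Smoothing.* Subtract a tangent at the center from $W$ and multiply by $r^2/\omega(W,E)$. Call the result $f$. If $\omega(W,E)=0$, then $W$ is affine on $\frac32E$ and we take $f=0$. By (6), subgradients of $f$ on $D$ have norm at most $B=4C_0r^2$. Define

$$f^*(y)=\max_{x\in D}\,(x\cdot y-f(x)),\qquad\Psi(x)=\log\int_{|y|\le B+1}e^{x\cdot y-f^*(y)}\,dy.$$

For $x\in D$, the exponent is at most $f(x)$, with equality at a subgradient of $f$ at $x$. It is also $\frac52$-Lipschitz in $y$. Hence $|\Psi-f|=O(\log r)$ on $D$. Also $|\nabla\Psi|\le B+1$.

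The second and third directional derivatives of $\Psi$ are the second and third moments of a centered log-concave random variable $Y$. Such a variable satisfies $|\mathbb EY^3|\le2(\mathbb EY^2)^{3/2}$ (Bubeck & Eldan 2015), so $\Psi$ is self-concordant. It follows that if $x'-x$ has length at most $1/4$ in the norm defined by $\nabla^2\Psi(x)$, then the Hessians at $x$ and $x'$ agree up to a factor 2 as quadratic forms (Nesterov & Nemirovskii 1994, Theorem 2.1.1).

*Sampling the pairs.* Criticality is a semialgebraic condition on the pair and the ellipsoid, of complexity depending only on $d$. The corresponding set system thus has bounded VC dimension. By the $\varepsilon$-net theorem (Haussler & Welzl 1987), there is a set $I$ of $O(r\log r)$ pairs that contains a critical pair for every ellipsoid whose critical weight exceeds a $1/r$ fraction.

*The cover.* Put $\rho_i=|\ell_i|+\theta_i$ and

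$$G(x)=\mathrm{Id}+\nabla^2\Psi(x),\qquad H(x)=G(x)+\sum_{i\in I}\frac{\nabla\ell_i\nabla\ell_i^{\mathsf T}}{\rho_i(x)^2}.$$

For $x\in E$, let $E_x$ be the ball of radius $1/8$ about $x$ in the norm defined by $H(x)$. Then $2E_x\subseteq D$. On $2E_x$, each $\rho_i$ with $i\in I$ lies between $\frac34\rho_i(x)$ and $\frac54\rho_i(x)$, and $H$ agrees with $H(x)$ up to a factor 2.

If $i\in I$ and $|\ell_i|\le\theta_i$ somewhere in $E_x$, then $\rho_i\le\frac{10}3\theta_i$ throughout $2E_x$. So no pair of $I$ is critical for $E_x$, which gives the weight bound. Moreover, $\Psi$ is within $O(1)$ of its tangent on $2E_x$. Thus $\omega(f,E_x)=O(\log r)$, which gives the bound for $W$.

Choose a maximal family of disjoint ellipsoids $\frac14E_x$ with $x\in E$. If $\frac14E_x$ meets $\frac14E_{x'}$, the norms at $x$ and $x'$ agree up to a factor 2, so $x'\in E_x$. Hence the chosen $E_x$ cover $E$. Each chosen $\frac14E_x$ contributes at least a positive constant to $\int_D\sqrt{\det H}$. It remains to bound this integral.

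*The volume.* For $J\subseteq I$ with linearly independent gradients, let $v_J$ be the volume of the parallelepiped they span. Let $G_J$ be the restriction of $G$ to their orthogonal complement. Expanding the determinant in the rank-one terms gives

$$\det H=\sum_J\frac{v_J^2\det G_J}{\prod_{i\in J}\rho_i^2},\qquad\text{so}\qquad\sqrt{\det H}\le\sum_J\frac{v_J\sqrt{\det G_J}}{\prod_{i\in J}\rho_i}.$$

Fix $J$ of size $j$, and integrate first over a flat on which the $\ell_i$, $i\in J$, are constant. There $\det G_J$ is the Jacobian of the gradient map of the restriction of $\Psi+|x|^2/2$. This map is injective and sends the flat's intersection with $D$ into a ball of radius $O(r^2)$. By Cauchy–Schwarz, the integral of $\sqrt{\det G_J}$ over that intersection is $O(r^{d-j})$.

The factor $v_J$ is the Jacobian of the remaining coordinates $(\ell_i)_{i\in J}$. Each contributes $\int d\ell_i/(|\ell_i|+\theta_i)=O(L)$. There are $O((r\log r)^j)$ choices of $J$, and summing over $j\le d$ proves the lemma. ∎

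### 5.2 FORMULAS WITH CONVEX LEAVES

**Lemma 7** *Let $F$ have convex leaves, $N\le e^{O(t)}$ gates and height $k=O(\sqrt t)$. Let $E$ have bounded diameter, and suppose the absolute values and Lipschitz constants of the leaves on $2E$ sum to at most $e^{O(t)}$. Put $\mu=\sum_g\omega(g,E)$, summed over the leaves, and let $1\ge\varepsilon\ge e^{-O(t)}$. For large $t$ there are at most*

$$\big(1+N+\sqrt{\mu/\varepsilon}\big)^de^{o(t)}$$

*affine functions, each at most $F$ everywhere, whose maximum is at least $F-\varepsilon$ on $E$.*

**Proof.** We recurse on triples consisting of a set, an ellipsoid containing it, and a formula. The formula is at most $F$ everywhere and equals $F$ on the set. Start with $(E,E,F)$. Take $r$ and the gate weights as in Lemma 5, and put $\theta_0=\varepsilon/(16C_0(N+1)r^{2k})$.

For the current formula and ellipsoid $E$, define

$$W=\sum_{\text{leaves }g}r^{2\operatorname{depth}(g)}g,\qquad\Omega=\omega(W,E).$$

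For each bottom gate with inputs $g_1,g_2$, let $\ell$ be the difference of their tangents at the center, and put

$$\theta=C_0\big(\omega(g_1,E)+\omega(g_2,E)\big)+\theta_0.$$

By (6), $|g_1-g_2-\ell|\le\theta$ on $\frac32E$. Apply Lemma 6 to these pairs. We may take $L=O(t)$, since all the doubled ellipsoids lie in the original $2E$.

For each resulting $E'$, intersect the current set with $E'$ and treat each bottom gate as follows.

1. If $|\ell|>\theta$ throughout $E'$, replace the gate by the input that dominates there.
2. Otherwise, if $|\ell|\le3\theta$ throughout $2E'$, regard $\max\{g_1,g_2\}$ as a single leaf. On $2E'$ it exceeds the tangent of $g_1$ by between $0$ and $4\theta$, so its value of $\omega$ is at most $4\theta$.
3. Otherwise the pair is critical, and the gate is retained.

These operations preserve the required relation to $F$. As in Lemma 5, the new gate weight is at most $2U/r$.

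The surviving old leaves do not increase in depth, so they contribute at most $\omega(W,E')$ to the new potential $\Omega'$. A new leaf has depth one less than the leaves it absorbs. Therefore

$$\Omega'\le O(r^{-2}\log r)\,\Omega+4C_0r^{-2}\Omega+4Nr^{2k}\theta_0.$$

Put $s=r/\log r$. For large $t$, each round divides $U$ by at least $s$ and gives $\Omega'\le s^{-2}\Omega+\varepsilon/(4C_0)$. Initially $U\le Nr^k$ and $\Omega\le r^{2k}\mu$. Let $J$ be the least integer such that

$$s^J>r^k\big(1+N+\sqrt{2C_0\mu/\varepsilon}\big).$$

Then $J=O(t^{3/4})$. After $J$ rounds no gates remain and $\Omega\le\varepsilon/C_0$. By (6), a tangent of the final formula at the center is within $\varepsilon$ of that formula on the final set. It is also at most $F$ everywhere.

Each round multiplies the number of triples by at most $s^dt^{O(1)}$. Their final number is at most $s^{dJ}e^{O(t^{3/4}\log t)}$, which gives the bound. ∎

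### 5.3 THE APPROXIMATION EXPONENT

**Theorem 2** *Let a POMDP with the stagewise noise of Section 2 forget at rate $\tau\le1$, and put $\gamma=\max\{1,|Z|\tau\}$. Almost surely,*

$$\limsup_{\varepsilon\to0}\frac{\log|\mathcal V_\varepsilon|}{\log(1/\varepsilon)}\le\frac{d\log\gamma}{\log(|Z|^2/\beta)}<\frac d2.$$

**Proof.** Take $T=\infty$. By Lemma 2 and Borel–Cantelli, $\mathcal G_t$ almost surely holds for all large $t$. If $\tau<1$, Lemma 4 and Markov's inequality with factor $t^2$ similarly give

$$n_t\le(|Z|\tau)^te^{O(\sqrt t)},\qquad y_t\le\tau^te^{O(\sqrt t)}$$

for all large $t$. Fix noise with these properties. For large $t$, each live formula of scale $t$ has height $O(\sqrt t)$ and at most $\gamma^te^{O(\sqrt t)}$ gates.

We claim that the sum of its leaves is within

$$(\beta\tau^2)^te^{O(\sqrt t)}\tag{7}$$

of a linear function on the open simplex. For $\tau=1$ this follows from (5) and $|F_w(b)|\le\Lambda\beta^tP(w|b)$.

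For $\tau<1$, let $\pi$ choose at each history $v$ an action optimal at $b_v^\circ$. This action is live. Let $F_w^\pi$ be the linear function obtained from $F_w$ by following $\pi$ after $w$. Telescoping (2) gives

$$F_w(b)-F_w^\pi(b)=\sum_v\beta^{|v|}P(v|b)\Big(V_{|v|}^\infty(b_v)-Q_{|v|}^\infty(b_v,\pi(v))\Big),$$

where $v$ ranges over $w$ and its continuations under $\pi$. The term in parentheses is zero unless $v$ is contested, and it always lies between $0$ and $2\Lambda K\tau^{|v|}$. Since $b^\circ$ is uniform, $P(v|b)\le|S|P(v|b^\circ)$. Summing over the leaves bounds the total difference by $O\big(\sum_{j\ge t}(\beta\tau)^jy_j\big)$, which proves (7).

Now choose

$$t=\left\lceil\frac{\log(1/\varepsilon)}{\log(|Z|^2/\beta)}\right\rceil.$$

Cover the beliefs whose coordinates are all at least $\varepsilon$ by ellipsoids

$$\Big\{x:\ \sum_sx(s)=1,\quad\sum_s\big(x(s)/b(s)-1\big)^2\le\tfrac1{16}\Big\}.$$

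Grouping beliefs by their logarithmic coordinates, to precision $1/(8|S|)$, shows that $O(t^{|S|})$ ellipsoids suffice. Their doubles lie in the open simplex.

On each ellipsoid, (7) and $\varepsilon\ge(\beta/|Z|^2)^t$ give $\sqrt{\mu/\varepsilon}\le\gamma^te^{O(\sqrt t)}$. A live formula has at most $e^{O(t)}$ leaves, each with bounded values and Lipschitz constant on $\mathcal B$. Apply Lemma 7 to every live formula on every ellipsoid. We obtain $\gamma^{dt}e^{o(t)}$ vectors whose envelope $\widehat V$ is at most $V^\infty$ everywhere, and at least $V^\infty-\varepsilon$ wherever all coordinates are at least $\varepsilon$.

For arbitrary $b\in\mathcal B$ and small $\varepsilon$, put $b_i=(1-i|S|\varepsilon)b+i\varepsilon\mathbf 1$ for $i=1,2$. Convexity of $\widehat V$ and the Lipschitz bound on $V^\infty$ give

$$\widehat V(b)\ge2\widehat V(b_1)-\widehat V(b_2)\ge V^\infty(b)-O(\varepsilon).$$

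The constant factor in the error does not affect the exponent. ∎

## 6 LOWER BOUNDS

### 6.1 GROWTH FROM THE CROSS-SUM

**Theorem 3** *Fix $d\ge1$, $|Z|\ge2$ and $0<\beta<1$. For every $\tau\in[1/|Z|,1]$ there is a POMDP with $d+1$ states and $d+1$ actions that forgets at rate $\tau$ and has the following properties under all sufficiently small stagewise noise.*

*(a) Almost surely, $V^\infty$ has no finite representation.*

*(b) If $\tau=1$, or if $\tau=|Z|^{-1/m}$ for a prime $m>\log_2|Z|$, then*

$$|\mathcal V^T|=\Omega(\gamma^{dT}),\qquad|\mathcal V_\varepsilon|=\Omega\big(\varepsilon^{-d\log\gamma/\log(|Z|^2/\beta)}\big).$$

*For $\tau<1$ the model is stationary and its observations depend on the transition. For $\tau=1$ the state is static and the sensor depends on the stage.*

**Proof.** States and actions are numbered $0,\ldots,d$, and actions affect only rewards. Thus $V^T$ is a sum of convex functions, one for each observation history.

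*A sufficient condition for (b).* We establish the following for all large $t$ in an arithmetic progression, and all $T>t$. On a box with coordinates $x_1,\ldots,x_d$, the function

$$V^T(x)-c\Big(\frac{\beta\tau}{|Z|}\Big)^t\sum_{i=1}^d\sum_{y\in Y_i}\max\{0,x_i-y\}\tag{8}$$

is convex. Here $c>0$ is constant, and $Y_i$ consists of $\Omega(\gamma^t)$ points in the $i$th side of the box, with spacing $\Omega(\gamma^{-t})$.

To see that this suffices, take the product grid of midpoints between consecutive elements of the $Y_i$. It has $\Omega(\gamma^{dt})$ points. Any two of them, $x$ and $x'$, lie on opposite sides of some kink in (8), each at distance $\Omega(\gamma^{-t})$ from it. Hence

$$\frac{V^T(x)+V^T(x')}2-V^T\Big(\frac{x+x'}2\Big)=\Omega\big((\beta/|Z|^2)^t\big).$$

A vector that is maximal in a set at both $x$ and $x'$ is also maximal at their midpoint. So a representation with error below a small constant times $(\beta/|Z|^2)^t$ needs a different vector at each grid point. Taking the largest admissible $t$ proves both bounds in (b).

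*The model for $\tau<1$.* Number the observations $0,\ldots,|Z|-1$. At each step, draw $z$ uniformly. Keep the state with probability $\tau$. Otherwise redraw it, giving each state $i\ge1$ probability $z/(d(|Z|-1))$. In the coordinates $x_i=b(i)$, a history $w$ of length $t$ maps $x_i$ to $\tau^tx_i+u_w$, where

$$u_w=\frac{1-\tau}{d(|Z|-1)}\sum_{j=0}^{t-1}\tau^jz_{t-1-j}.$$

Thus (1) holds. We use the box $(0,1/d)^d$.

Put $\nu=(1-\tau)|Z|/(d(|Z|-1))\le1/d$ and $\theta_i=\nu\big(\frac12+\frac i{4d}\big)$. Let $R^0=0$ and $b\cdot(R^i-R^{i-1})=(x_i-\theta_i)/d$. At stage $t$, the noise replaces $\theta_i$ by $\theta_i'=\theta_i-d(\xi_t^i-\xi_t^{i-1})$.

Suppose that $y=\tau^{-t}(\theta_i'-u_w)$ lies in $(0,1/d)$. For small noise and large $t$, all posterior coordinates after $w$ are close to $\theta_i$, whatever the prior. The reward increments with index below $i$ are then positive, and those above $i$ are negative. So $w$ contributes a linear function plus

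$$d^{-1}(\beta\tau/|Z|)^t\max\{0,x_i-y\}.$$

Since $\tau\ge1/|Z|$, the intervals $[u_w,u_w+\tau^t/d]$ cover $[0,1/d]$, by induction on $t$. Each large stage therefore almost surely supplies a kink in the first coordinate inside the box. The noise is independent and has densities, so kinks from different stages are almost surely distinct. This proves (a) for $\tau<1$.

Now let $\tau=|Z|^{-1/m}$, let $m$ divide $t$, and put $q=\tau^{-t}$, an integer. Grouping the digits by position modulo $m$ gives

$$u_w=\tau^t\nu\sum_{l=0}^{m-1}h_l\tau^l,$$

where $h_0,\ldots,h_{m-1}$ range freely over $\{0,\ldots,q-1\}$. Choose any $h_1,\ldots,h_{m-1}\le q/(4m)$. Since $\nu<1/d$, some integer $h_0$ places $y=q\theta_i'-\nu\sum_lh_l\tau^l$ in $(0,1/d)$. Because $\frac12<\theta_i/\nu\le\frac34$, this $h_0$ lies in $[0,q-1]$ for small noise and large $t$. We obtain $\Omega(q^{m-1})=\Omega(\gamma^t)$ kinks for each $i$.

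Their spacing follows from the norm argument of Garsia (1962). The polynomial $X^m-|Z|$ is irreducible, since $m$ is prime and $|Z|$ is not an $m$th power. For integers $e_l$ with $|e_l|<q$, not all zero, $|Z|\sum_le_l\tau^l$ is therefore a nonzero algebraic integer. Its images under the other $m-1$ embeddings have modulus $O(q)$, so its own modulus is $\Omega(q^{-(m-1)})$. This proves (8).

*The model for $\tau=1$.* The state never changes. At stage $j$, state $0$ emits a uniform observation. Every other state emits $z$ with probability proportional to $\exp(z|Z|^{-j-1})$. These probabilities are at least $1/(e|Z|)$.

After $t$ stages, the likelihood ratio of any state $i\ge1$ against state $0$ is $L=\kappa_te^u$. Here $u$ ranges over the multiples of $|Z|^{-t}$ in $[0,1)$, and $\kappa_t$ decreases to some $\kappa\ge1/e$.

Use unnormalized beliefs $(1,o_1,\ldots,o_d)$. On a bounded set this changes approximation errors by only a constant factor. Let $R^0=0$ and $b\cdot(R^i-R^{i-1})=(b(i)-b(0))/d$. With $\zeta_i=d(\xi_t^i-\xi_t^{i-1})$, the discounted reward increment at a history of length $t$ is

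$$\frac{\beta^tL}{d|Z|^t}\Big(x_i-\frac{1-\zeta_i}L\Big),\qquad x_i=o_i+\zeta_i\sum_lo_l.$$

For small noise, $x$ is a linear coordinate system close to $o$. Take a small fixed box about the point with coordinates $e^{-i/(d+1)}/\kappa$, and make the noise small relative to this box.

For large $t$, the $i$th side contains $\Omega(|Z|^t)$ of the values $(1-\zeta_i)/L$, with spacing $\Omega(|Z|^{-t})$. At the corresponding histories, $u$ is close to $i/(d+1)$. So the increments below $i$ are positive and those above $i$ are negative throughout the box. This proves (8) and hence (b), which implies (a). ∎

### 6.2 GROWTH FROM MAXIMIZATION

Theorem 1 fails if one perturbation is reused at every stage, even when it is applied separately to each state-action pair. The following example resembles the piecewise affine contraction with positive entropy of Kruglikov and Rypdal (2006).

**Theorem 4** *There is a stationary model with three states, two actions, one observation and $\beta=1/3$ such that $|\mathcal V^T|=2^T$ for all $T$, for every reward function in a nonempty open set of stationary rewards.*

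**Proof.** The states are $0,+1,-1$, and the last two are absorbing. Under action $a\in\{+1,-1\}$, state $0$ stays with probability $1/3$ and otherwise moves to $-a$. Put $u=b(+1)-b(-1)$ and $v=b(0)$. Every reward function has the form

$$c_0+c_1u+c_2v+a(c_3+gu+c_4v).$$

Take $\frac12<g<\frac34$ and all $|c_i|<1/100$.

Under a sequence $(a_j)_{j<T}$, the coordinates at stage $t$ are $v_t=3^{-t}v$ and $u_t=u-\frac23v\sum_{j<t}3^{-j}a_j$. Put $x=\sum_j3^{-j}a_j$. Up to terms independent of the sequence, its value is

$$(c_3+gu)x-\frac{gv}3x^2+v\sum_je_ja_j,$$

where the $e_j$ do not depend on the sequence and $|e_j|\le(|c_1|+|c_4|)9^{-j}$.

Given a sequence, choose $v=1/4$ and $u=x/6-c_3/g$. This is a valid belief because $|x|\le3/2$, and it centers the quadratic at $x$. Another sequence that first differs at stage $j$ has $|x'-x|\ge3^{-j}$. It loses at least $v9^{-j}/6$ in the quadratic and gains less than $v9^{-j}/20$ in the last sum. Each of the $2^T$ sequences is therefore uniquely optimal at some belief. ∎

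With arbitrarily small stagewise noise, Theorem 1 reduces this count to $e^{O(T^{3/4})}$ with high probability.

## 7 CONCLUSIONS

Under independent stagewise reward noise, the exponential growth of a discounted POMDP value function is bounded in terms of the number of states, the number of observations and the forgetting rate. Actions contribute only a subexponential factor. The same region-based analysis gives a sharp threshold for finite representation and an approximation exponent strictly below that of general convex functions.

These are asymptotic size bounds for a fixed model, and their constants may be large. We do not know whether the subexponential factors can be made polynomial. The example in Theorem 4 does not forget its prior, so it also remains open whether a single stationary perturbation suffices when $\tau<1$.
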